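\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\Hi}{\mathcal{H}}
\newcommand{\Ei}{\mathcal{E}}
\newcommand{\Sw}{\mathcal{W}}
\newcommand{\trace}{\mathrm{Tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\title{Convergence of Quantum Gossip:\\ From the Triangle Inequality to Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Mazzarella, Sarlette and Ticozzi that cyclic or random quantum gossip on a connected graph drives every state to its average over subsystem permutations. We add up the norms of the commutators of the state with all pairwise swaps. By the triangle inequality, each interaction lowers this sum by at least a fixed multiple of the distance that the state moves. Every trajectory therefore has finite length, and the cyclic, expected and almost sure forms of the theorem follow together.
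\end{abstract}

\section{Introduction}\label{sec:intro}

Gossip algorithms let a network compute an average through exchanges between two neighbors at a time \cite{Boyd}. Mazzarella, Sarlette and Ticozzi \cite{MST} carried this idea over to networks of quantum systems, where an exchange mixes the joint state with its image under a swap. Their main result \cite[Theorem 2]{MST} shows that, on a connected graph, cyclic and random selection of the edges both lead to the symmetrized initial state. It also identifies the global observables whose initial expectation can then be read at a single node.

Several proofs of convergence are available. The original one uses the fixed-point theorem for unital channels, locates their eigenvalues, excludes Jordan blocks, and treats random trajectories by waiting for long cyclic runs. A later proof \cite{MTS} lifts the dynamics to weights on the permutation group. It obtains a contraction from a lower bound on all the weights over suitable time windows, and is then adapted to random selection. Perron--Frobenius theory is used for a variant with larger neighborhoods in \cite{Clique}, and continuous-time versions are studied in \cite{TMS,Shi}.

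One can also regard a gossip interaction as a relaxed orthogonal projection for the Hilbert--Schmidt product. Convergence along arbitrary edge sequences then follows from general theorems on products of contractions \cite{AA,EKN}, and finite length of the trajectories from \cite{GT}, so we do not claim these facts as new. That approach starts from the decrease of a squared norm, which bounds the sum of the \emph{squared} steps. Such a bound does not by itself give a limit, and a second argument, based on compactness or on angles between subspaces, has to supply one.

In the present paper we bound the sum of the steps themselves, so that no second argument is needed. The proof uses no eigenvalues, inner products, cluster points or time windows, and the same computation serves every selection rule. The closest precedent for it is classical: Liu, Mou, Morse, Anderson and Yu \cite{Liu} measure the progress of scalar gossip by the sum of all pairwise distances between agents. Bounding the total motion of an averaging system is also the theme of \cite{Chazelle}. Our contribution is to find a counterpart of the function of \cite{Liu} for joint, possibly entangled, states, and to observe that it decreases simply because the set of all swaps is closed under conjugation.

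Section~\ref{sec:model} fixes the model. Section~\ref{sec:gossip} proves one inequality and deduces the theorem from it, and then adds explicit rates and an example. Section~\ref{sec:concl} concludes.

\section{Consensus States and Evolutions}\label{sec:model}

\subsection{Quantum Networks and Their Permutations}

The network has $m\geq2$ subsystems, each with the same finite-dimensional Hilbert space $\Hi$, $\dim\Hi\geq2$. A \emph{state} is a positive semidefinite operator of trace one on $\Hi^{\otimes m}$, and an \emph{observable} is a self-adjoint operator. For $\sigma$ acting on $\Hi$ we put $\sigma^{(i)}=I^{\otimes(i-1)}\otimes\sigma\otimes I^{\otimes(m-i)}$. We write $[A,B]=AB-BA$ and use the trace norm $\|X\|=\trace\sqrt{X^\dag X}$, which is unchanged when $X$ is multiplied by a unitary on either side.

Each permutation $\pi$ of $\{1,\dots,m\}$ gives a unitary $U_\pi$ that reorders the tensor factors, and these unitaries form a group. Let $\Sw$ be the set of all $\binom m2$ \emph{swaps} $U_{(j,k)}$. Two elementary facts about them will be used.
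\begin{itemize}
\item[(i)] Each $U\in\Sw$ satisfies $U=U^\dag=U^{-1}$, and $W\mapsto UWU$ is a bijection of $\Sw$, since it only relabels the pair exchanged by $W$.
\item[(ii)] The swaps on the edges of a connected graph on $\{1,\dots,m\}$ generate all the $U_\pi$. Indeed, applying $U_{(a,c)}=U_{(b,c)}U_{(a,b)}U_{(b,c)}$ along simple paths produces every swap, and every permutation is a product of transpositions.
\end{itemize}

\subsection{Consensus Definitions}

We recall two notions from \cite{MST}.

\begin{defin}[SSC]
A state is in \emph{symmetric state consensus} if it commutes with every $U_\pi$.
\end{defin}

The symmetrizing map
\[
\bar\Ei(\rho)=\frac1{m!}\sum_\pi U_\pi\rho U_\pi^\dag
\]
fixes every SSC state. Reindexing the sum shows that $\bar\Ei(\rho)$ is always in SSC, and that $\bar\Ei(U\rho U)=\bar\Ei(\rho)$ for $U\in\Sw$.

\begin{defin}[Average SSC]
Let $S$ be an observable on $\Hi^{\otimes m}$. An evolution attains \emph{$S$-average SSC} if all its trajectories $\rho_t$ approach the set of SSC states, and there is an observable $\sigma$ on $\Hi$ such that, for all $\rho_0$ and all $\ell$,
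\begin{equation}\label{eq:avg}
\lim_{t\to\infty}\trace(\sigma^{(\ell)}\rho_t)=\lim_{t\to\infty}\trace(S\rho_t)=\trace(S\rho_0).
\end{equation}
\end{defin}

\subsection{Gossip Interactions and Their Timing}

Fix a graph $\mathcal G$ on $\{1,\dots,m\}$ and a number $\alpha\in(0,1)$. At each time $t=0,1,\dots$ one edge of $\mathcal G$ is selected. If $U_t$ is its swap, the state becomes
\begin{equation}\label{eq:gossip}
\rho_{t+1}=(1-\alpha)\rho_t+\alpha\,U_t\rho_tU_t .
\end{equation}
Selection is \emph{cyclic} if the edge sequence is periodic and contains every edge. It is \emph{random} if the edges are drawn independently from a fixed distribution giving each edge a probability $q_{j,k}>0$. In that case $\EE\rho_t$ is called the \emph{expected evolution}. By independence it coincides with the synchronous evolution, which applies the $q$-weighted mixture of all the interactions at each step.

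\section{Convergence of the Gossip Algorithm}\label{sec:gossip}

\subsection{From a Classical to a Quantum Lyapunov Function}

When two entries $x_j,x_k$ of a real vector are replaced by their mean, the sum $\sum_{a<b}|x_a-x_b|$ falls by at least $|x_j-x_k|$; see \cite{Liu}. A quantum state is not a list of local values. However, $|x_a-x_b|$ is proportional to the distance that $x$ moves when $a$ and $b$ are swapped, and this quantity does have a quantum counterpart, $\|W\rho W-\rho\|=\|[W,\rho]\|$. We therefore set
\[
V(\rho)=\sum_{W\in\Sw}\|[W,\rho]\| ,
\]
where the sum includes the pairs that are not edges of $\mathcal G$. Put $\gamma=1-|1-2\alpha|>0$.

\begin{lemma}\label{lem}
If $U\in\Sw$ and $\rho'=(1-\alpha)\rho+\alpha U\rho U$, then
\[
V(\rho')\leq V(\rho)-\gamma\,\|[U,\rho]\| .
\]
\end{lemma}
\begin{IEEEproof}
For $W\in\Sw$ we have $[W,U\rho U]=U[UWU,\rho]U$, so the triangle inequality gives
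\begin{equation}\label{eq:tri}
\|[W,\rho']\|\leq(1-\alpha)\|[W,\rho]\|+\alpha\|[UWU,\rho]\| .
\end{equation}
By (i), the right-hand sides add up to $V(\rho)$. For $W=U$ we have $[U,\rho']=(1-2\alpha)[U,\rho]$, so in that term the left-hand side is smaller than the right by exactly $\gamma\|[U,\rho]\|$.
\end{IEEEproof}

\subsection{Convergence to Consensus}

The following statement contains all of \cite[Theorem 2]{MST}.

\begin{thm}\label{thm}
Let $\mathcal G$ be connected and $\alpha\in(0,1)$. For every initial state $\rho_0$, the iteration \eqref{eq:gossip} converges to the SSC state
\[
\rho_*=\frac1{m!}\sum_\pi U_\pi\rho_0U_\pi^\dag
\]
whenever each edge is selected infinitely often. In particular:
\begin{itemize}
\item[(a)] under cyclic selection, $\rho_t\to\rho_*$;
\item[(b)] under random selection, $\EE\rho_t\to\rho_*$;
\item[(c)] under random selection, $\rho_t\to\rho_*$ with probability one, and for all $\delta,\varepsilon>0$ and all sufficiently large $T$,
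\[
\PP\big[\trace((\rho_T-\rho_*)^2)>\varepsilon\big]<\delta .
\]
\end{itemize}
In each case, $S$-average SSC is attained if and only if $S=\frac1m\sum_{i=1}^m\sigma^{(i)}$ for some observable $\sigma$ on $\Hi$.
\end{thm}
\begin{IEEEproof}
\emph{The limit.} Summing Lemma~\ref{lem} over time gives
\begin{equation}\label{eq:length}
\sum_{t\geq0}\|[U_t,\rho_t]\|\leq V(\rho_0)/\gamma .
\end{equation}
Since $\rho_{t+1}-\rho_t=\alpha[U_t,\rho_t]U_t$, the steps are absolutely summable, and $\rho_t$ has a limit $\rho_\infty$. The terms of \eqref{eq:length} tend to zero, so any swap that is selected infinitely often commutes with $\rho_\infty$. By (ii), $\rho_\infty$ is in SSC. As \eqref{eq:gossip} leaves $\bar\Ei(\rho_t)$ unchanged,
\[
\rho_\infty=\bar\Ei(\rho_\infty)=\bar\Ei(\rho_0)=\rho_* .
\]

\emph{The selection rules.} A cyclic sequence selects each edge infinitely often, which gives (a). So does a random one, with probability one, because the chance that $(j,k)$ never occurs after a given time is $\lim_N(1-q_{j,k})^N=0$. Thus $\rho_t\to\rho_*$ almost surely, on an event that does not depend on $\rho_0$. Bounded convergence, applied to $\rho_t$ and to the indicator of the event displayed in (c), gives (b) and the rest of (c).

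\emph{The observables.} Given $\sigma$, put $\bar\sigma=\frac1m\sum_i\sigma^{(i)}$. As $\pi$ varies, $U_\pi^\dag\sigma^{(\ell)}U_\pi$ runs through $\sigma^{(1)},\dots,\sigma^{(m)}$ equally often. Hence
\[
\trace(\sigma^{(\ell)}\rho_*)=\trace(\bar\sigma\rho_0)\quad\text{for all }\ell,
\]
and averaging over $\ell$ gives $\trace(\bar\sigma\rho_*)=\trace(\bar\sigma\rho_0)$. So \eqref{eq:avg} holds for $S=\bar\sigma$. Conversely, \eqref{eq:avg} implies $\trace(S\rho_0)=\trace(\bar\sigma\rho_0)$ for every state $\rho_0$, and therefore $S=\bar\sigma$.
\end{IEEEproof}

\subsection{Speed of Convergence}

The spectral argument of \cite{MST} also shows that convergence in (a) and (b) is exponential, although this is not part of the theorem. Lemma~\ref{lem} gives this too, with explicit constants that do not depend on $\dim\Hi$.

\begin{cor}\label{cor}
Let $\mathcal G$ be connected. Under random selection, with $q$ the smallest edge probability,
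\[
\|\EE\rho_t-\rho_*\|\leq\EE\|\rho_t-\rho_*\|\leq m^2\Big(1-\frac{\gamma q}{m^2}\Big)^t .
\]
Under cyclic selection with period $L$,
\[
\|\rho_t-\rho_*\|\leq m^2\Big(1-\frac{\gamma}{3m^3}\Big)^{\lfloor t/L\rfloor}.
\]
\end{cor}
\begin{IEEEproof}
For unitaries $A,B$ we have $\|[AB,\rho]\|\leq\|[A,\rho]\|+\|[B,\rho]\|$. By cycle decomposition each $U_\pi$ is a product of distinct swaps, so $\|\rho_t-U_\pi\rho_tU_\pi^\dag\|\leq V(\rho_t)$. Averaging over $\pi$ gives $\|\rho_t-\rho_*\|\leq V(\rho_t)$. Since $V(\rho_0)\leq2\binom m2\leq m^2$, it remains to bound the decay of $V$.

We use the standard comparison along paths, as in \cite{DSC}. Let $\mathcal T$ be the set of swaps on a spanning tree of $\mathcal G$. The construction in (ii) writes any swap using each element of $\mathcal T$ at most twice. Therefore
\begin{equation}\label{eq:tree}
V(\rho)\leq m^2\sum_{U\in\mathcal T}\|[U,\rho]\| .
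\end{equation}

In the random case $U_t$ is independent of $\rho_t$, so Lemma~\ref{lem} and \eqref{eq:tree} give $\EE V(\rho_{t+1})\leq(1-\gamma q/m^2)\,\EE V(\rho_t)$.

In the cyclic case, fix $s$ and let $D=\sum_{t=s}^{s+L-1}\|[U_t,\rho_t]\|$. Each $U\in\mathcal T$ equals $U_t$ for some $t$ in this range, and $\|\rho_t-\rho_s\|\leq D$. Hence
\[
\|[U,\rho_s]\|\leq\|[U_t,\rho_t]\|+2\|\rho_t-\rho_s\|\leq3D ,
\]
and $V(\rho_s)\leq3m^3D$ by \eqref{eq:tree}. By Lemma~\ref{lem}, $V$ never increases and $V(\rho_{s+L})\leq V(\rho_s)-\gamma D\leq(1-\gamma/(3m^3))V(\rho_s)$.
\end{IEEEproof}

\subsection{An Example}

A small case shows why $V$ includes pairs that never interact. Take four qubits on the path with edges $(1,2)$, $(2,3)$, $(3,4)$, and let $\alpha=1/2$, so that $\gamma=1$. An interaction on $(2,3)$ sends $\rho=\proj{1100}$ to
\[
\rho'=\tfrac12\big(\proj{1100}+\proj{1010}\big).
\]
The commutator norms are as follows.
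\[
\begin{array}{c|ccc|ccc}
 &(1,2)&(2,3)&(3,4)&(1,3)&(2,4)&(1,4)\\ \hline
\rho &0&2&0&2&2&2\\
\rho'&1&0&1&1&1&2
\end{array}
\]
The sum over the three edges stays at $2$ and records no progress. The sum over all pairs falls from $8$ to $6$, with equality in Lemma~\ref{lem}.

\section{Conclusions and Research Directions}\label{sec:concl}

The convergence theorem for quantum gossip follows from the triangle inequality \eqref{eq:tri}, summed over swaps and then over time. The graph and the selection rule play no part in the existence of the limit, and serve only to identify it.

We have not tried to optimize the constants in Corollary~\ref{cor}, and sharper comparisons than \eqref{eq:tree} may improve them on particular graphs. It would also be interesting to find an equally direct argument for symmetrizing channels that are not mixtures of permutations.

\end{document}
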